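\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Auxiliary Space Preconditioning at High Frequency: From Maxwell to Scalar Helmholtz Problems for B-Spline Finite Elements on Smooth Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the indefinite systems obtained when the time-harmonic Maxwell equations at frequency $\omega$ are discretized by curl-conforming B-splines. We consider multipatch domains with smooth patch maps and a smooth perfectly conducting boundary, smooth isotropic permittivity and permeability, and bounded conductivity. We construct an auxiliary space cycle whose only indefinite steps are three decoupled scalar Helmholtz problems with absorption, solved to a fixed relative tolerance. The other steps are $O(\log\omega)$ positive definite solves. Suppose that the continuous problem satisfies the non-trapping stability bound, that $\omega$ is large, and that $\omega h$ and $\omega(C\omega h)^{2p}$ are small. Then absorption of order $\omega$ suffices, and GMRES preconditioned by a fixed number of cycles converges at a rate independent of $\omega$ and of the knots, degree $p$ and smoothness of the splines. For fixed $p$ the mesh condition is the usual preasymptotic one. For $p=\lceil\log\omega\rceil$ it allows $O(\omega^3)$ unknowns.
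\end{abstract}

\section{Introduction}

{\em Isogeometric Analysis} (IgA) discretizes partial differential equations with splines mapped onto the exact geometry. In electromagnetism the appropriate spaces form a de Rham complex \cite{BRSV}, which extends to multipatch domains \cite{BDKSVW}. These spaces reach high order with about one unknown per cell and component, so they are well suited to waves. The resulting linear systems, however, are hard to solve.

El Akri, Jbilou and Ratnani \cite{EJR} name the full-wave problem at high wavenumber as an example of this difficulty. They go on to treat the definite model $\curl\curl u+\tau u=f$, $\tau>0$, on the unit cube. For this they adapt to splines the {\em Auxiliary Space Preconditioning} (ASP) method of Hiptmair and Xu \cite{HX}, which reduces the problem to scalar equations of Poisson type, uniformly in $h$ and $\tau$. We ask whether the wave problem itself admits such a reduction.

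For indefinite Maxwell systems the literature offers multigrid theory at fixed frequency \cite{GPD}, and two-level Schwarz methods that are robust when the absorption is of order $\omega^2$ \cite{BDGST}. Absorption of order $\omega$ gives a frequency-independent preconditioner for non-trapping problems \cite{GGS,Spence}, but one must then invert another indefinite problem of the same kind. The Hiptmair--Xu preconditioner is used in practice through the nearby definite problem, and Fressart et al.\ \cite{Fressart} observe iteration counts that grow at least like $\omega^{0.86}$. Reformulations as a vector Helmholtz equation are classical \cite{HL} and have recently been used in boundary integral methods \cite{BPT}. In them the components remain coupled on the boundary. We know of no earlier frequency-uniform reduction of curl-conforming systems on general curved domains to decoupled scalar problems.

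Our model problem, for $\omega\ge1$, is to find $u$ such that
\begin{equation}\label{eq:model}
\curl(\mu^{-1}\curl u)-(\omega^2+i\omega\sigma)\varepsilon u=\omega^2\varepsilon f\quad\text{in }\Omega,\qquad u\times n=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^3$ is a bounded domain with $C^\infty$ boundary and any topology, and $\varepsilon,\mu\in C^\infty(\overline\Omega)$ are positive scalars. The measurable function $\sigma$ satisfies $0\le\sigma\le\sigma_0$. It may, for instance, be supported in an absorbing layer. We write $\omega\rho$ for the norm of $f\mapsto u$ in $L^2$ with weight $\varepsilon$. The bound $\rho=O(1)$ is the {\em non-trapping bound} (see \cite[Remark 1.6]{CGS}). It holds in particular if $\sigma$ has a positive lower bound.

The auxiliary problems will be three copies of the scalar equation
\begin{equation}\label{eq:scalar}
-\dv(\mu^{-1}\nabla w)-(\omega^2+is\omega)\varepsilon w=\omega^2\varepsilon r,
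\end{equation}
two with Dirichlet conditions and one with Neumann conditions. Suppose that $\rho=O(1)$, that $\omega$ is large, and that $\omega h$ and $\omega(C\omega h)^{2p}$ are small. We prove that the Galerkin system for \eqref{eq:model} can then be solved to any fixed tolerance with $O(1)$ inexact solves of \eqref{eq:scalar}, where $s=O(1)$, and $O(\log\omega)$ definite solves (Corollary \ref{cor:main}). The constants do not depend on the knots, the degree or the smoothness. For fixed $p$, the mesh condition is the one in the sharp preasymptotic error bounds for edge elements \cite{CGS}. Theorem \ref{th:main} gives explicit bounds for trapping problems and for coarser meshes as well.

A stable decomposition, which settles the definite case, does not suffice here. The auxiliary solution operator has norm of order $\omega$, so it amplifies any mismatch between the two problems by this factor. In particular, our cycle loses its robustness with the usual auxiliary space $H^1_0(\Omega)^3$. We use instead a {\em complex} orthonormal frame adapted to the boundary, in which the regularized Maxwell operator is diagonal up to first order terms. Such a frame exists on every smooth domain, although a real one does not exist even on the ball. We then design a smoother after which discretization errors are amplified only through their squares. The splitting into low and high modes that we use follows the error analyses in \cite{MS,LSW,GS,CGS}.

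Section \ref{sec:prelim} fixes the notation, proves an abstract ASP theorem for indefinite problems, and recalls the spline spaces. Section \ref{sec:asp} constructs the auxiliary space, verifies the abstract assumptions, and proves the main result. Section \ref{sec:test} examines the usual auxiliary space on the ball, and Section \ref{sec:concl} contains the conclusions.

\begin{remark}
The result is a reduction, and it does not supply a solver for \eqref{eq:scalar}. Boundaries with edges (the cube included), jumps in $\varepsilon$ or $\mu$, impedance conditions and perfectly matched layers are not covered. We report no numerical experiments.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $\Omega$, its patch maps, $\varepsilon$, $\mu$ and $\sigma_0$. Thus $C$ never depends on $\omega$ or on the spline spaces. All function spaces are complex.

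\subsection{Functional Spaces: Notation and Results}

Let $H=L^2(\Omega)^3$, with inner product $(u,v)=\int_\Omega\varepsilon\,u\cdot\bar v$ and norm $\|\cdot\|$. On $V=H_0(\curl,\Omega)$ we set
\[
k(u,v)=\omega^{-2}\int_\Omega\mu^{-1}\curl u\cdot\curl\bar v,\qquad (u,v)_V=k(u,v)+(u,v).
\]
Let $K$ be the self-adjoint operator of $k$ in $H$. Then \eqref{eq:model} reads $Au=f$ with $A=K-1-i\sigma/\omega$, and $\rho=\|A^{-1}\|/\omega\in(0,\infty]$. The kernel $N$ of $K$ consists of the gradients of $H^1$ functions that are constant on each component of $\partial\Omega$. We denote by $P$ the orthogonal projection onto $N^\perp$.

We use the following result \cite[Section 2]{ABDG}. If $j\ge1$ and either $u\times n=0$ or $u\cdot n=0$ on $\partial\Omega$, then
\begin{equation}\label{eq:gaffney}
\|u\|_{H^j}\le C_j\big(\|u\|_{L^2}+\|\curl u\|_{H^{j-1}}+\|\dv u\|_{H^{j-1}}\big)
\end{equation}
whenever the right side is finite. For $j=1$ this also holds on convex domains. Hence $X=V\cap H^1(\Omega)^3$ contains $V\cap N^\perp$. By compactness, $\|z\|_{H^1}\lesssim\|\curl z\|$ for $z\in V\cap N^\perp$.

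The regularized Maxwell operator $M$ is the operator of the closed form
\[
m(u,v)=k(u,v)+\omega^{-2}\int_\Omega\varepsilon^{-2}\mu^{-1}\dv(\varepsilon u)\dv(\varepsilon\bar v),\qquad u,v\in X .
\]
It is used only in the analysis. Put $R=(K+1)^{-1}P$ and $\wh R=(M+1)^{-1}$. Since $Rf\in X$ and $\dv(\varepsilon Rf)=0$, we have $\wh RP=R$. Taking adjoints gives
\begin{equation}\label{eq:commute}
\wh RP=P\wh R=R .
\end{equation}

\subsection{Auxiliary Space Preconditioning (ASP) Method for Indefinite Problems}

This subsection uses only \eqref{eq:commute} and Hilbert space arguments, and its constants are absolute. Let $l$ be a second closed nonnegative Hermitian form on $X$, with operator $L$ and norm $\|v\|_X^2=l(v,v)+\|v\|^2$. Let $V_h\subset V$ and $X_h\subset X$ be finite-dimensional, with Galerkin operators $K_h$ and $L_h$. Put $N_h=N\cap V_h$ and $Z_h=V_h\cap N_h^\perp$. We write $Q_h$, $P_h$, $\wt P_h$ for the orthogonal projections of $H$ onto $V_h$, $Z_h$, $X_h$, and we set
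\[
R_h=(K_h+1)^{-1}P_h,\qquad \wt R=(L+1)^{-1},\qquad \wt R_h=(L_h+1)^{-1}\wt P_h .
\]
Like $R$ and $\wh R$, these operators are self-adjoint on $H$ with spectrum in $[0,1]$.

Fix $0<\theta\le1$, and put $\zeta=1+i\theta$ and $\beta=1+\zeta$. Let $\wt B:X_h\to X_h$ be a linear auxiliary solver with
\begin{equation}\label{eq:eta}
\|I-(L_h-\zeta)\wt B\|\le\eta\le1 .
\end{equation}
For an integer $\nu\ge0$, the {\em ASP cycle} $B:V_h\to V_h$ acts on $r\in V_h$ as follows.
\begin{enumerate}
\item {\em Auxiliary solve.} Set $w=\wt B\wt P_hr$ and $u=P_hw$.
\item {\em Smoothing.} Apply $\nu+2$ times the step $u\gets R_h(r+\beta u)$, and $\nu$ times the step\\ $u\gets\zeta^{-1}\big(\beta u-R_h(r+\beta u)\big)$.
\item {\em Gradient correction.} Return $Br=u-\zeta^{-1}(r-P_hr)$.
\end{enumerate}
The smoothing steps are Richardson steps for $K_h-\zeta$ on $Z_h$, preconditioned by $K_h+1$, with weights $1$ and $-1/\zeta$. Their order is immaterial.

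Three numbers measure the quality of the cycle. The first two are
\[
\delta=\|\wh R-\wt R\|,\qquad g=\sup_{0\ne v\in Z_h}\frac{\|(I-P)v\|}{\|v\|_V}.
\]
For the third, let $a=2^{-12}$, and let $F=\one_{[a,1]}(\wh R)$ and $\wt F=\one_{[a,1]}(\wt R)$ be the spectral projections onto the {\em low modes}. We denote by $\gamma$ the least number such that
\[
\dist_V(u,V_h)\le\gamma\|u\|,\qquad \dist(u_0,N_h)\le\gamma\|u_0\|,\qquad \dist_X(w,X_h)\le\gamma\|w\|
\]
for all $u\in FH$, $u_0\in FH\cap N$ and $w\in\wt FH$.

\begin{theorem}\label{th:asp}
Assume that $g,\gamma\le1/64$, and let $E=I-(K_h-\zeta)B$. Then
\begin{align}
\|E\|&\lesssim\eta+\gamma+\frac{\delta+\gamma^2+2^{-\nu}}{\theta},\label{eq:asp1}\\
\|(K-\zeta)^{-1}-(K_h-\zeta)^{-1}Q_h\|&\lesssim1+\frac{\gamma^2}{\theta^2}.\label{eq:asp2}
\end{align}
\end{theorem}

\begin{proof}
{\em Step 1: Galerkin errors.} Let $D=R-R_h$ and $\wt D=\wt R-\wt R_h$. We claim that
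\begin{equation}\label{eq:D}
\|D\|\le\tfrac3{64},\qquad\|DF\|\le2\gamma,\qquad\|FDF\|\le8\gamma^2,
\end{equation}
and that the same bounds hold for $\wt D$ and $\wt F$.

For $f\in H$ put $u=Rf$, $u_h=R_hf$, $e=u-u_h$ and $f_0=(I-P)f$. Then $(e,v)_V=-(f_0,v)$ for $v\in Z_h$. The $V$-orthogonal projection $y$ of $u$ onto $V_h$ lies in $Z_h$, because $u\perp N_h$. For every $n_h\in N_h$,
\[
\|y-u_h\|_V^2=(e,y-u_h)_V=-\big(f_0-n_h,(I-P)(y-u_h)\big).
\]
Therefore $\|e\|_V\le\dist_V(Rf,V_h)+g\dist(f_0,N_h)$. Since $\|R(I-F)f\|_V^2\le a\|f\|^2$, this gives $\|D\|\le\gamma+\sqrt a+g\le3/64$. If $f\in FH$, it gives $\|e\|_V\le2\gamma\|f\|$, by \eqref{eq:commute}. Moreover, $(u_h,e)_V=-(u_h,f_0)=(e,f_0)$, so
\[
(f,Df)=(u,e)_V+(f_0,e)=\|e\|_V^2+2\operatorname{Re}(f_0,e).
\]
As $e\perp N_h$, we have $|(f_0,e)|\le\gamma\|f\|\,\|e\|$ for $f\in FH$. Since $D$ is self-adjoint, this proves \eqref{eq:D}. The proof for $\wt D$ is the same with $f_0=0$.

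{\em Step 2: discrete low modes.} Let $0\le A_1,A_2\le I$ be self-adjoint and let $t_1<t_2$. The Davis--Kahan inequality \cite{DK} states that
\begin{equation}\label{eq:DK}
(t_2-t_1)\,\|\one_{[0,t_1)}(A_1)\one_{[t_2,1]}(A_2)\|\le\|(A_1-A_2)\one_{[t_2,1]}(A_2)\| .
\end{equation}
Put $F_h=\one_{[1/8,1]}(R_h)$ and $\wt F_h=\one_{[1/8,1]}(\wt R_h)$. Since $\one_{[a,1]}(R)=FP$, the number $x=\|(I-FP)F_h\|$ satisfies
\[
\tfrac7{64}\,x\le\|DF_h\|\le2\gamma+\tfrac3{64}\,x .
\]
Hence $x\le32\gamma$. Treating $\wt F_h$ in the same way, we obtain
\begin{equation}\label{eq:close1}
\|(I-F)F_h\|+\|(I-P)F_h\|+\|DF_h\|+\|(I-\wt F)\wt F_h\|+\|\wt D\wt F_h\|\lesssim\gamma .
\end{equation}
Now $\wt R-R_h=(\wt R-\wh R)+\wh R(I-P)+D$ and $\wh R-\wt R_h=(\wh R-\wt R)+\wt D$. Two more applications of \eqref{eq:DK} therefore give
\begin{equation}\label{eq:close2}
\|(I-\wt F)F_h\|+\|(I-F)\wt F_h\|\lesssim\delta+\gamma .
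\end{equation}

Let $Y=R_h(R_h-\wt R_h)$. Since $R_h(I-P)=-D(I-P)$,
\[
Y=R_h\big(\wt D-D+\wh R-\wt R\big)+D(I-P)\wh R .
\]
We insert $F+(I-F)$ on both sides of $D$, and $\wt F+(I-\wt F)$ on both sides of $\wt D$. Note that $F_h$ commutes with $R_h$, and $F$ with $(I-P)\wh R$. From \eqref{eq:D}, \eqref{eq:close1}, \eqref{eq:close2} and $\delta\le1$ we get
\begin{equation}\label{eq:Y}
\|F_hY\|\lesssim\delta+\gamma,\qquad\|F_hY\wt F_h\|\lesssim\delta+(\delta+\gamma)^2\lesssim\delta+\gamma^2 .
\end{equation}

{\em Step 3: the residual of the cycle.} Put $T=\beta R_h$, so that $(K_h-\zeta)R_h=P_h-T$. The two smoothing steps multiply the residual $P_hr-(K_h-\zeta)u$ by $T$ and by $\beta\zeta^{-1}(I-R_h)$, respectively. The gradient correction solves the equation exactly on $N_h$. With $\chi(t)=\beta^2\zeta^{-1}t(1-t)$, it follows that
\begin{equation}\label{eq:res}
Er=\chi(R_h)^\nu\,T\big(Tr-\beta(I-T)w\big).
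\end{equation}
Let $r'=\wt P_hr-(L_h-\zeta)w$, so that $\|r'\|\le\eta\|r\|$. Let
\[
G=(I-\beta\wt R_h)^{-1}=I+\beta(L_h-\zeta)^{-1}\wt P_h .
\]
Then $\beta w=(G-I)(r-r')$. Also $T-(I-T)(G-I)=I-(I-T)G=\beta(R_h-\wt R_h)G$. Hence
\[
Er=\beta^2\chi(R_h)^\nu\big(YG(r-r')+R_h^2r'\big).
\]
We have $|\beta^2/\zeta|=(4+\theta^2)/\sqrt{1+\theta^2}\le4$. Thus $|\chi|\le1$ on $[0,1]$ and $|\chi|\le1/2$ on $[0,1/8]$. Furthermore, $|1-\beta t|^2=(1-2t)^2+\theta^2t^2$, so
\begin{equation}\label{eq:sym}
|1-\beta t|\ge\theta/\sqrt5\ \text{ on }[0,1],\qquad|1-\beta t|\ge3/4\ \text{ on }[0,1/8].
\end{equation}
Splitting with $F_h$ on the left and with $\wt F_h$ on the right yields
\[
\|\chi(R_h)^\nu YG\|\lesssim\theta^{-1}\|F_hY\wt F_h\|+\|F_hY\|+2^{-\nu}\theta^{-1}.
\]
Together with \eqref{eq:Y}, this proves \eqref{eq:asp1}.

{\em Step 4: the resolvents.} We have $(K-\zeta)^{-1}=-\zeta^{-1}(I-P)+\beta^{-1}\big((I-\beta R)^{-1}-I\big)$. The same formula holds for $(K_h-\zeta)^{-1}Q_h$, with $Q_h-P_h$ and $R_h$ in place of $I-P$ and $R$. Up to a term of norm at most $2$, the difference of the resolvents is therefore $(I-\beta R)^{-1}D(I-\beta R_h)^{-1}$. Split it with $F$ on the left and $F_h$ on the right. By \eqref{eq:D}, \eqref{eq:close1} and \eqref{eq:sym}, its norm is $\lesssim1+\gamma/\theta+\gamma^2/\theta^2$. This proves \eqref{eq:asp2}.
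\end{proof}

\subsection{IsoGeometric Spaces}\label{sec:iga}

Let $\wh\Omega=[0,1]^3$. We assume that $\overline\Omega$ is a finite union of patches $\Phi_\ell(\wh\Omega)$, where each $\Phi_\ell$ is a $C^\infty$ diffeomorphism defined near $\wh\Omega$. Two patches meet, if at all, in a common vertex, edge or face, on which their parametrizations differ by an isometry.

Each direction of each patch carries a space $S$ of continuous splines on $[0,1]$, and these spaces match on common edges. Their knots and knot multiplicities are otherwise arbitrary. We write $p\ge1$ for the lowest degree, $h$ for the largest knot span, and $S'$ for the space of derivatives of $S$.

Let $S_h\subset H^1(\Omega)$ consist of the functions whose pullbacks lie in $S_1\otimes S_2\otimes S_3$, and let $S_{h,0}=S_h\cap H^1_0(\Omega)$. From now on, $V_h$ consists of the fields $v\in V$ with
\[
D\Phi_\ell^{T}(v\circ\Phi_\ell)\in(S_1'\otimes S_2\otimes S_3)\times(S_1\otimes S_2'\otimes S_3)\times(S_1\otimes S_2\otimes S_3')
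\]
on every patch. Then $N_h$ consists of the gradients of functions in $S_h$ that are constant on each component of $\partial\Omega$.

Let $\mathcal Q$ be the $L^2(0,1)$ projection onto $S'$, and let $\mathcal Pf=f(0)+\int_0^x\mathcal Qf'$. Then $\mathcal Pf\in S$ interpolates $f$ at both endpoints. By \cite{SMS}, maximally smooth splines of degree at least $r-1$ on arbitrary knots approximate $f\in H^r(0,1)$ in $L^2$ with error at most $(h/\pi)^r\|f^{(r)}\|_{L^2}$. Hence
\begin{equation}\label{eq:1d}
\begin{aligned}
\|f-\mathcal Qf\|_{L^2}&\le h^r\|f^{(r)}\|_{L^2},&&1\le r\le p,\\
\|f-\mathcal Pf\|_{L^2}&\le h^r\|f^{(r)}\|_{L^2},&&1\le r\le p+1 .
\end{aligned}
\end{equation}
The second bound follows from the first by testing $(I-\mathcal Q)f'$ with a primitive of $f-\mathcal Pf$.

Let $\Pi$ be a tensor product of three factors, each equal to $\mathcal P$ or $\mathcal Q$. Then $I-\Pi$ is a signed sum of seven products of univariate error operators, so
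\begin{equation}\label{eq:3d}
\|f-\Pi f\|_{L^2(\wh\Omega)}\le7\max_{r\le|\alpha|\le r+2}h^{|\alpha|}\|\partial^\alpha f\|_{L^2(\wh\Omega)},\qquad1\le r\le p .
\end{equation}
For $\Pi^{\rm grad}=\mathcal P\otimes\mathcal P\otimes\mathcal P$ we may also take $r=p+1$.

The interpolant $\Pi^{\rm curl}$ acts on the $i$th component by $\mathcal Q$ in direction $i$ and by $\mathcal P$ in the other directions. For $\Pi^{\rm div}$ the roles are exchanged. We have $\nabla\Pi^{\rm grad}=\Pi^{\rm curl}\nabla$ and $\curl\Pi^{\rm curl}=\Pi^{\rm div}\curl$. By endpoint interpolation, the patchwise interpolants of smooth functions and fields lie in $S_h$, $S_{h,0}$ or $V_h$, according to their boundary conditions (compare \cite{BDKSVW}).

\section{Auxiliary Space Preconditioners}\label{sec:asp}

We first choose $l$ and $X_h$ and bound $\delta$. We then bound $\gamma$ and $g$, and finally apply Theorem \ref{th:asp}.

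\subsection{The Auxiliary Space}

\begin{lemma}\label{lem:frame}
There are $q_1,q_2,q_3\in C^\infty(\overline\Omega;\mathbb C^3)$ that form an orthonormal basis of $\mathbb C^3$ at every point and satisfy $q_1\cdot n=q_2\cdot n=0$ and $q_3=-n$ on $\partial\Omega$.
\end{lemma}

\begin{proof}
Choose a real $\psi\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, with $\psi=0$ and $\nabla\psi\ne0$ on $\partial\Omega$. Choose an orthonormal basis $c_1,c_2,c_3$ of $\mathbb C^3$ with $c_3=(1,i,0)/\sqrt2$. The vector $z=\nabla\psi-\psi c_3$ is never of the form $tc_3$ with $t\ge0$. Otherwise the real vector $\nabla\psi$ would equal $(\psi+t)c_3$, which forces $\psi=0$ and $\nabla\psi=0$. Thus $d=c_3-z/|z|$ is smooth and nowhere zero.

Since $2\operatorname{Re}(d^*c_3)=|d|^2$, the matrix $U=I-dd^*/(d^*c_3)$ is smooth and unitary, and $Uc_3=z/|z|$. Put $q_j=Uc_j$. On $\partial\Omega$ we have $q_3=-n$, and $q_1,q_2$ are orthogonal to this real vector.
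\end{proof}

We fix such a frame. The map $u\mapsto(q_1^*u,q_2^*u,q_3^*u)$ is unitary on $H$ and maps $X$ onto $H^1_0\times H^1_0\times H^1$. We define
\[
l(u,v)=\omega^{-2}\sum_{j=1}^3\int_\Omega\mu^{-1}\nabla(q_j^*u)\cdot\overline{\nabla(q_j^*v)},\qquad X_h=S_{h,0}\,q_1+S_{h,0}\,q_2+S_h\,q_3 .
\]
For $\theta=s/\omega$, inverting $L_h-\zeta$ means solving \eqref{eq:scalar} twice in $S_{h,0}$ and once in $S_h$. Condition \eqref{eq:eta} holds if each of the three solvers satisfies it.

\begin{lemma}\label{lem:delta}
We have $\delta\lesssim\omega^{-1}$.
\end{lemma}

\begin{proof}
Let $u,v\in X$ with $v$ smooth. We claim that $\omega^2l(u,v)$ and $\omega^2m(u,v)$ both differ from $\int_\Omega\mu^{-1}\nabla u:\nabla\bar v$ by at most a constant times
\begin{equation}\label{eq:lot}
\|u\|_{H^1}\|v\|+\|u\|\,\|v\|_{H^1}+\|u\|_{L^2(\partial\Omega)}\|v\|_{L^2(\partial\Omega)} .
\end{equation}
For $l$, this follows from the product rule and orthonormality. For $m$, we use the product rule and
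\[
\curl u\cdot\curl\bar v+\dv u\,\dv\bar v-\nabla u:\nabla\bar v=\dv\big(u\dv\bar v-(u\cdot\nabla)\bar v\big).
\]
Multiply by $\mu^{-1}$ and integrate by parts. Since $u$ and $v$ are normal on $\partial\Omega$, the boundary integrand is $\mu^{-1}(u\cdot n)(\bar v\cdot n)\dv_{\partial\Omega}n$. This proves the claim.

Now take $u=\wt Rf$ and $v=\wh Rf'$ with $\|f\|=\|f'\|=1$. By density we may assume that $f'$ is a finite combination of eigenfields of $M$. Then $v$ is smooth (see the start of the next proof), and
\[
\big((\wt R-\wh R)f,f'\big)=m(u,v)-l(u,v).
\]
Both fields have $L^2$ norm $O(1)$ and $H^1$ norm $O(\omega)$. By the multiplicative trace inequality, their traces are $O(\omega^{1/2})$. So \eqref{eq:lot} is $O(\omega)$, and the lemma follows.
\end{proof}

\subsection{Discrete Decompositions}

The next lemma shows that the low modes are nearly band-limited on each patch, up to the boundary. It requires no analyticity.

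\begin{lemma}\label{lem:band}
There is a constant $C_1\ge1$ with the following property. Let $u$ be a unit vector in $FH$ or in $\wt FH$. Let $v$ be a component of $D\Phi_\ell^T(u\circ\Phi_\ell)$, or one of the functions $(q_j^*u)\circ\Phi_\ell$. Then $v=v^\flat+v^\sharp$, where
\[
\|\partial^\alpha v^\flat\|_{L^2(\wh\Omega)}\lesssim(C_1\omega)^{|\alpha|}\ \text{ uniformly in }\alpha,\qquad
\|\partial^\alpha v^\sharp\|_{L^2(\wh\Omega)}\lesssim\omega^{|\alpha|-1/2}\ \text{ for }|\alpha|\le4 .
\]
\end{lemma}

\begin{proof}
{\em Regularity.} We have
\begin{equation}\label{eq:reg}
\|u\|_{H^j}\le C_j\omega^j,\qquad j\ge0 .
\end{equation}
For $\wt FH$ this is scalar elliptic regularity. For $FH$ we treat the two parts $Pu$ and $(I-P)u$ separately. If $u=Pu$, then $y=\mu^{-1}\curl u$ satisfies $\curl y=\omega^2\varepsilon Mu$, $\dv(\mu y)=0$ and $y\cdot n=0$. If $u\in N$, then $\nabla(\varepsilon^{-2}\mu^{-1}\dv(\varepsilon u))=-\omega^2Mu$. In both cases \eqref{eq:gaffney} gives
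\[
\|u\|_{H^{j+1}}\le C_j\big(\omega^2\|Mu\|_{H^{j-1}}+\|u\|_{H^j}\big),\qquad j\ge1 .
\]
This argument also shows that all eigenfields of $M$ are smooth. The two parts of $FH$ are invariant under $M$, which is bounded by $1/a$ there, so \eqref{eq:reg} follows by induction.

{\em Scalar modes.} Let $\mathcal L=-\omega^{-2}\varepsilon^{-1}\dv\mu^{-1}\nabla$, with Dirichlet or with Neumann conditions. Let $\mathcal E$ be the span of its eigenfunctions with eigenvalue at most $2/a$. Extend $w\in\mathcal E$ across $\partial\Omega$ by reflection along the normals, oddly in the Dirichlet case and evenly in the Neumann case. The extension is a weak solution of the reflected equation. That equation has Lipschitz coefficients, because $\mu$ is scalar and the differential of the reflection is orthogonal on $\partial\Omega$.

Pull back by $\Phi_\ell$ and multiply by a fixed cutoff that equals $1$ on $\wh\Omega$. This gives a linear map $\mathcal I:\mathcal E\to H^1(\mathbb R^3)$ with
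\[
-\dv(\mathbf a\nabla\mathcal Iw)=\omega^2b\,\mathcal I\mathcal Lw+r,\qquad
\omega\|\mathcal Iw\|_{L^2}+\|\nabla\mathcal Iw\|_{L^2}+\|r\|_{L^2}\lesssim\omega\|w\| .
\]
The coefficients $\mathbf a$ and $b$ are bounded and Lipschitz on $\mathbb R^3$, and $\mathbf a$ is uniformly positive definite.

Let $\Lambda\ge1$. Take a Schwartz kernel whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $I-\Psi$ be convolution with this kernel, rescaled to length $1/(\Lambda\omega)$. Then $\|\Psi y\|_{L^2}\le(\Lambda\omega)^{-1}\|\nabla\Psi y\|_{L^2}$. By Young's inequality, the commutator of $\Psi$ with a fixed Lipschitz function has norm $O(\omega^{-1})$ on $L^2$. Set
\[
\Theta=\max\{\|\Psi\mathcal Iw\|_{L^2}:\ w\in\mathcal E,\ \|w\|\le1\}.
\]
For $\|w\|\le1$, apply $\Psi$ to the equation and test with $y=\Psi\mathcal Iw$. Since $\mathcal L$ maps $\mathcal E$ into itself with norm at most $2/a$, we find
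\[
\|\nabla y\|_{L^2}^2\lesssim(\omega^2\Theta+\omega)\|y\|_{L^2}+\|\nabla y\|_{L^2}.
\]
Hence $\Theta\lesssim\Lambda^{-2}\Theta+\omega^{-1}$, uniformly in $\Lambda$. We fix $\Lambda$ so large that $\Theta\lesssim\omega^{-1}$.

{\em Conclusion.} By \eqref{eq:DK} and Lemma \ref{lem:delta}, $u$ lies within $O(\omega^{-1})$ of the range of $\one_{[a/2,1]}(\wt R)$. So, up to $O(\omega^{-1})$ in $L^2(\wh\Omega)$, $v$ equals $\sum_jf_j\,\mathcal Iw_j$. Here the $f_j\in C_c^\infty(\mathbb R^3)$ are fixed, and the $w_j$ are scalar modes as above with $\|w_j\|\le1$. Define
\[
v^\flat=\sum_{j=1}^3\big((I-\Psi)f_j\big)\big((I-\Psi)\mathcal Iw_j\big).
\]
This function has norm $O(1)$ in $L^2(\mathbb R^3)$ and frequencies at most $4\Lambda\omega$. The first bound follows with $C_1=4\Lambda$. Since $\|\Psi f_j\|_{L^\infty}\lesssim\omega^{-1}$, the remainder satisfies $\|v^\sharp\|_{L^2(\wh\Omega)}\lesssim\omega^{-1}$. By \eqref{eq:reg}, also $\|v^\sharp\|_{H^8(\wh\Omega)}\lesssim\omega^8$. Interpolation gives $\|v^\sharp\|_{H^j(\wh\Omega)}\lesssim\omega^{j-1+j/8}$ for $j\le8$, which implies the second bound.
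\end{proof}

\begin{proposition}\label{prop:gamma}
If $C_1\omega h\le1$, then $\gamma\lesssim\omega^{-1/2}\,\omega h+(C_1\omega h)^p$.
\end{proposition}

\begin{proof}
We approximate $u\in FH$ by its $\Pi^{\rm curl}$ interpolant, which lies in $N_h$ if $u\in N$. For $u\in\wt FH$ we apply $\Pi^{\rm grad}$ to each $q_j^*u$. By the commuting relations, all errors are controlled by terms $\|(I-\Pi)v\|_{L^2}$ and $\omega^{-1}\|(I-\Pi)\partial_iv\|_{L^2}$, with $v$ as in Lemma \ref{lem:band}. Now use \eqref{eq:3d}, with $r=p$ for $v^\flat$ and with $r=1$ for $v^\sharp$.
\end{proof}

For fixed degree and regular meshes, the next estimate is a standard consequence of commuting projections. We need it for all degrees and knots, so we prove it directly.

\begin{proposition}\label{prop:gap}
Every $v\in Z_h$ satisfies $\|(I-P)v\|\lesssim h\|\curl v\|$. In particular, $g\lesssim\omega h$.
\end{proposition}

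\begin{proof}
Let $\|\curl v\|=1$, and write $v=z+\nabla\varphi$ with $z=Pv$. Then $\|z\|_{H^1}\lesssim1$ and $\nabla\varphi\perp N_h$. It therefore suffices to find $\varphi_h\in S_h$ with $\varphi_h=\varphi$ on $\partial\Omega$ and $\|\nabla(\varphi-\varphi_h)\|\lesssim h$.

We work in parametric coordinates and keep the same letters for the pullbacks. In this proof, $\|\cdot\|$ denotes unweighted $L^2$ norms. We repeatedly use the univariate inequality
\begin{equation}\label{eq:trace}
|f(x)|^2\lesssim t\|f\|^2+t^{-1}\|f'\|^2,\qquad t\ge1,\quad x\in[0,1].
\end{equation}

{\em Step 1: a discrete gauge on each patch.} In each univariate space $S$, choose a real orthonormal basis $b_0=1,b_1,\dots$ with $\int b_j'b_k'=\lambda_j^2\delta_{jk}$. Then $\lambda_0=0$, and $\lambda_j\ge\pi$ for $j\ge1$. The functions $d_j=b_j'/\lambda_j$, $j\ge1$, form an orthonormal basis of $S'$.

Expand the components of $v$ in the products $d_{j_1}b_{j_2}b_{j_3}$, $b_{j_1}d_{j_2}b_{j_3}$ and $b_{j_1}b_{j_2}d_{j_3}$. This gives coefficient vectors $c_{\mathbf j}\in\mathbb C^3$, whose $i$th entry we set to zero when $j_i=0$. Put $\lambda_{\mathbf j}=(\lambda_{j_1},\lambda_{j_2},\lambda_{j_3})$. The curl has coefficients $\lambda_{\mathbf j}\times c_{\mathbf j}$, and gradients have coefficients parallel to $\lambda_{\mathbf j}$. So on patch $\ell$ there is a scalar spline $\xi_\ell$ such that the coefficients of $w_\ell=v-\nabla\xi_\ell$, again called $c_{\mathbf j}$, are orthogonal to $\lambda_{\mathbf j}$. They satisfy
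\begin{equation}\label{eq:gauge}
\sum_{\mathbf j}|\lambda_{\mathbf j}|^2|c_{\mathbf j}|^2\lesssim1 .
\end{equation}
We regard the exterior of $\Omega$ as one more patch, with $w=0$ and with $\xi$ equal to the locally constant boundary value of $\varphi$.

Consider a face $x_3=\text{const}$ between patches $\ell$ and $\ell'$, and put $\lambda'=(\lambda_{j_1},\lambda_{j_2})$. Apply \eqref{eq:trace} in $x_3$ with $t=|\lambda'|$, for each $(j_1,j_2)\ne0$. By \eqref{eq:gauge}, the coefficients $c'$ of the tangential trace of $w_\ell$ satisfy $\sum|\lambda'||c'|^2\lesssim1$. This sum does not depend on the choice of the bases, and the same bound holds for $w_{\ell'}$.

The tangential gradient of $\xi_\ell-\xi_{\ell'}$ is the tangential trace of $w_{\ell'}-w_\ell$. Hence the coefficients $c''$ of $\xi_\ell-\xi_{\ell'}$ on the face satisfy $\sum|\lambda'|^3|c''|^2\lesssim1$. Now apply \eqref{eq:trace} in $x_2$ with $t=\lambda_{j_1}$, for each $j_1\ge1$. On the two edges parallel to the $x_1$ axis this bounds the squared norm of $\partial_1(\xi_\ell-\xi_{\ell'})$ by $C\sum\lambda_{j_1}|\lambda'|^2|c''|^2$. By symmetry,
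\begin{equation}\label{eq:edge1}
\|\nabla_\Gamma(\xi_\ell-\xi_{\ell'})\|_{L^2(\Gamma)}\lesssim1\quad\text{for every edge $\Gamma$ of the face.}
\end{equation}

{\em Step 2: approximation on each patch.} Let $e=\varphi-\xi_\ell$, and adjust $\xi_\ell$ by a constant so that $e$ has mean zero. Since $\nabla e=w_\ell-z$, \eqref{eq:gauge} gives $\|\partial_i\partial_je\|\lesssim1$ for $i\ne j$.

We first show that $e$ is close to an $H^2$ function. For $j\ge1$, the function $\wt d_j=-\lambda_j\int_0^xb_j$ vanishes at both endpoints, and integration by parts shows $\mathcal Q\wt d_j=d_j$. By \eqref{eq:1d},
\[
\Big\|\sum_jy_j(\wt d_j-d_j)\Big\|^2\le h^2\sum_j\lambda_j^2|y_j|^2\qquad\text{for all }y_j\in\mathbb C .
\]
Form $\wt w$ from $w_\ell$ by keeping the terms with $|\lambda_{\mathbf j}|\le1/h$ and replacing $d_j$ by $\wt d_j$. The last bound and \eqref{eq:gauge} give $\|w_\ell-\wt w\|\lesssim h$ and $\|\wt w\|_{H^1}\lesssim1$. Let $\nabla\psi$ be the $L^2(\wh\Omega)$ projection of $\wt w-z$ onto gradients, where $\psi$ has mean zero. Then $\|e-\psi\|_{H^1}\lesssim h$. Applying \eqref{eq:gaffney} on the cube to $\wt w-z-\nabla\psi$ gives $\|\psi\|_{H^2}\lesssim1$.

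Extend $e$ to $\mathbb R^3$ by Stein's operator, and mollify it at scale $h$ with an even kernel. By the splitting $e=\psi+(e-\psi)$, the result $f$ satisfies
\[
\|e-f\|+h\|\nabla(e-f)\|\lesssim h^2,\qquad\|f\|_{H^j(\mathbb R^3)}\lesssim h^{2-j}\quad(2\le j\le6).
\]
Put $f_h=\Pi^{\rm grad}f$. We use $(\mathcal P\,\cdot)'=\mathcal Q(\cdot)'$ and \eqref{eq:3d}, with $r=2$ for $\alpha=0$ and $r=1$ otherwise, to get
\[
\|\partial^\alpha(f-f_h)\|\lesssim h^{2-|\alpha|},\qquad\alpha\in\{0,1\}^3 .
\]
For an edge $\Gamma$, two applications of \eqref{eq:trace} with $t=1/h$ now give $\|\nabla_\Gamma(f-f_h)\|_{L^2(\Gamma)}\lesssim1$. Restriction to a line is bounded from $H^2(\mathbb R^3)$ to $H^1(\mathbb R)$. Therefore
\begin{equation}\label{eq:edge2}
\|\nabla_\Gamma f_h\|_{L^2(\Gamma)}\lesssim1 .
\end{equation}
The spline $\varphi_\ell=\xi_\ell+f_h$ satisfies
\begin{equation}\label{eq:local}
\|\partial^\alpha(\varphi-\varphi_\ell)\|\lesssim h^{2-|\alpha|},\qquad\alpha\in\{0,1\}^3,\quad|\alpha|\le2 .
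\end{equation}
On the exterior patch we take $\varphi_\ell=\xi_\ell$.

{\em Step 3: gluing.} Let $\Gamma$ be a face, edge or vertex of dimension $n_\Gamma$, and let $y=\varphi_\ell-\varphi_{\ell'}$ be the jump between two patches containing it. We claim that
\begin{equation}\label{eq:jump}
\|y\|_{L^2(\Gamma)}+h\|\nabla_\Gamma y\|_{L^2(\Gamma)}\lesssim h^{(n_\Gamma+1)/2}.
\end{equation}
The two patches are linked by a chain of faces containing $\Gamma$, so we may assume that they share such a face. For a face, \eqref{eq:jump} follows from \eqref{eq:local} and \eqref{eq:trace} with $t=1/h$. For an edge, \eqref{eq:edge1} and \eqref{eq:edge2} bound the derivative, and the face estimate with \eqref{eq:trace} bounds $y$ itself. The vertex estimate follows from the edge estimate in the same way.

The spline $\vartheta=\mathcal P(1-x/h)_+$ has endpoint values $1$ and $0$, and $\|\vartheta\|+h\|\vartheta'\|\lesssim h^{1/2}$. There is a similar spline for the other endpoint. We lift a function $y$ from $\Gamma$ into a patch by multiplying it by these splines in the transversal variables. If $y$ satisfies \eqref{eq:jump}, then the gradient of its lift has norm
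\[
\lesssim h^{(3-n_\Gamma)/2-1}\,h^{(n_\Gamma+1)/2}=h .
\]
The lift also satisfies \eqref{eq:jump} on the edges and faces that contain $\Gamma$. If $\Gamma$ is a vertex, or if $y$ vanishes on $\partial\Gamma$, then the lift vanishes on every vertex, edge and face that does not contain $\Gamma$.

For each $\Gamma$ choose a reference patch containing it, namely the exterior if $\Gamma\subset\partial\Omega$. By adding lifts, make the $\varphi_\ell$ agree with their reference values first at the vertices, then on the edges, and then on the faces. Each stage preserves \eqref{eq:jump} and the agreement already reached, and it changes the gradients by $O(h)$. By \eqref{eq:local}, the result is the required $\varphi_h$.
\end{proof}

\subsection{Auxiliary Space Preconditioners}

The Galerkin operator of \eqref{eq:model} is $A_h=K_h-1-i\omega^{-1}Q_h\sigma$ on $V_h$. Put
\[
\rho_h=\|A_h^{-1}\|/\omega,\qquad\Upsilon=\omega\,(C_1\omega h)^{2p}.
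\]
The preconditioner consists of $J$ cycles for the shifted problem:
\[
B_J=B\,(I+E+\dots+E^{J-1}),\qquad\theta=s/\omega,\qquad\nu=\lceil\log_2\omega\rceil .
\]
One cycle requires the three scalar solves \eqref{eq:scalar}, and $2\nu+2$ solves of the definite curl--curl problem with $\tau=\omega^2$. It also requires two Poisson solves, to project $r$ and $w$ onto $Z_h$, where all later iterates remain. We take the definite solves to be exact. The transfers between $X_h$ and $V_h$ use only the sparse matrices of inner products of their basis functions.

\begin{theorem}\label{th:main}
Consider \eqref{eq:model}, discretized as in Section \ref{sec:iga}. There are $c,C>0$, depending only on $\Omega$, the patch maps, $\varepsilon$, $\mu$ and $\sigma_0$, such that the following holds whenever $\omega h\le c$, $\eta\le c$ and $C(1+\Upsilon)\le s\le\omega$.
\begin{itemize}
\item[(i)] The cycle satisfies $\|I-(K_h-\zeta)B\|\le1/2$.
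\item[(ii)] Let $A_h$ be invertible, $\kappa=1+s\rho_h$ and $2^J\ge6\kappa^2$. Apply to $A_hu=f$ either the stationary iteration with preconditioner $B_J$, or GMRES with right preconditioner $B_J$ in the inner product of $H$. Then the residuals satisfy
\[
\|r_n\|\le\sqrt2\,\Big(1-\frac1{4\kappa^2}\Big)^n\|r_0\| .
\]
\item[(iii)] If $(1+\rho)\big(\omega^{-1}+(\omega h)^2+\Upsilon\big)\le c$, then $A_h$ is invertible and $\rho_h\le C(1+\rho)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Propositions \ref{prop:gamma} and \ref{prop:gap}, $g+\gamma\lesssim\omega h$ and $\omega\gamma^2\lesssim(\omega h)^2+\Upsilon$. So Theorem \ref{th:asp} applies when $c$ is small.

(i) Lemma \ref{lem:delta} and \eqref{eq:asp1} give $\|E\|\lesssim\eta+\omega h+(1+\Upsilon)/s$. Hence $\|E\|\le1/2$ for small $c$ and large $C$.

(ii) We use an operator form of the circle argument for shifted Laplacians \cite{GEV}. We may assume $C\ge2\sigma_0$. Then $W=\theta-\omega^{-1}Q_h\sigma$ is self-adjoint on $V_h$, with $\theta/2\le W\le\theta$, and $A_h=K_h-\zeta+iW$. Define the norm $|f|^2=(W^{-1}f,f)$ and the operator $\mathcal F=A_h(K_h-\zeta)^{-1}$.

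If $f=(K_h-\zeta)u$, then $\mathcal Ff=A_hu$ and $f-\mathcal Ff=-iWu$. Expanding the square gives
\[
|f|^2=|\mathcal Ff|^2+|f-\mathcal Ff|^2+2\omega^{-1}(\sigma u,u).
\]
Moreover $|Wu|\le\theta\|A_h^{-1}\|\,|A_hu|$, so $|f|\le\kappa|\mathcal Ff|$. In the induced operator norm we conclude that $|\mathcal F|\le1$ and $|I-\mathcal F|\le(1-\kappa^{-2})^{1/2}$. Since $A_hB_J=\mathcal F(I-E^J)$, part (i) gives
\[
|I-A_hB_J|\le1-\frac1{2\kappa^2}+\sqrt2\,2^{-J}\le1-\frac1{4\kappa^2}.
\]
Returning to $\|\cdot\|$ costs the factor $\sqrt2$. This proves the bound for the stationary iteration, and the GMRES residuals are no larger.

(iii) Let $\zeta_1=1+i/\omega$, $Z=\omega^{-1}(K-\zeta_1)^{-1}$ and $Z'=\omega^{-1}(K_h-\zeta_1)^{-1}Q_h$. By \eqref{eq:asp2} with $\theta=1/\omega$,
\[
\|Z-Z'\|\lesssim\omega^{-1}+(\omega h)^2+\Upsilon .
\]
The operator $I+i(1-\sigma)Z$ on $H$ has the inverse $I-i\omega^{-1}(1-\sigma)A^{-1}$, whose norm is $\lesssim1+\rho$. For small $c$, a Neumann series shows that $I+i(1-\sigma)Z'$ also has an inverse of norm $\lesssim1+\rho$. Given $f\in V_h$, put $u=\omega Z'\big(I+i(1-\sigma)Z'\big)^{-1}f$. Then $A_hu=f$. Since $\|Z'\|\le1$, we have $\|u\|\lesssim\omega(1+\rho)\|f\|$.
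\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{th:main}, fix $\rho_0>0$. There are positive constants $c_0$, $\omega_0$, $s$, $J$ and $q<1$, independent of $\omega$ and of the spline spaces, with the following property. If
\[
\rho\le\rho_0,\qquad\omega\ge\omega_0,\qquad\eta\le c_0,\qquad\omega h\le c_0,\qquad\omega(C_1\omega h)^{2p}\le c_0,
\]
then $A_h$ is invertible, and GMRES preconditioned by $B_J$ satisfies $\|r_n\|\le\sqrt2\,q^n\|r_0\|$.

The last condition follows from the others when $p\ge\log\omega$. In particular, the mesh conditions can be met with $\dim V_h=O(\omega^3)$.
\end{corollary}

\begin{proof}
Take $s=2C$. For small $c_0$ and large $\omega_0$, all parts of Theorem \ref{th:main} apply, and $\kappa\le1+2C^2(1+\rho_0)$. We may assume $C_1c_0\le1/e$ and $\omega_0\ge1/c_0$. Then $p\ge\log\omega$ gives $\Upsilon\le\omega^{-1}\le c_0$. Maximally smooth splines of degree $\lceil\log\omega\rceil$ on $\lceil\omega/c_0\rceil$ equal spans have $O(\omega)$ unknowns per direction.
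\end{proof}

\begin{remark}
If $\sigma\ge\sigma_1>0$, taking imaginary parts gives $\rho_h\le1/\sigma_1$. Parts (i) and (ii) then yield a uniform rate with no further stability assumption, and $\Upsilon$ need only be bounded.
\end{remark}

\section{A Test Case: the Unit Ball}\label{sec:test}

On the ball, the frame of Lemma \ref{lem:frame} cannot be real, because the sphere has no continuous unit tangent field. One might try to avoid the frame by keeping the auxiliary space $H^1_0(\Omega)^3$ of \cite{HX,EJR}. This fails even before discretization.

\begin{proposition}
Let $\Omega$ be the unit ball and $\varepsilon=\mu=1$. Fix any $s>0$, and let $\theta=s/\omega$ and $\nu=\lceil\log_2\omega\rceil$. Run the cycle with $V_h=V$ and exact solves, taking for $L$ the Dirichlet operator $-\omega^{-2}\Delta$ on each Cartesian component. Then $\|E\|\ge1-O(\omega^{-1/3})$ along a sequence $\omega\to\infty$.
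\end{proposition}

\begin{proof}
Let $u$ be a normalized transverse magnetic eigenfield of angular degree $n$ with the lowest eigenfrequency, and let $\omega$ be that frequency. Then $Ku=u$, and $\omega$ is the first positive zero of $(x^{1/2}J_{n+1/2}(x))'$. The Cartesian components of $u$ involve only spherical harmonics of degrees $n\pm1$. On such functions the Dirichlet eigenfrequencies are at least $\omega_D$, the first positive zero of $J_{n-1/2}$. The classical Airy asymptotics \cite[\S\S10.19--10.21]{DLMF} give
\[
\omega=n+(0.808\ldots+o(1))\,n^{1/3},\qquad\omega_D=n+(1.855\ldots+o(1))\,n^{1/3}.
\]
Hence $\|(L-\bar\zeta)^{-1}u\|\le(\omega_D^2/\omega^2-1)^{-1}=O(\omega^{2/3})$.

Now use \eqref{eq:res} with $r=u$ and $w=(L-\zeta)^{-1}u$. Since $Ru=u/2$,
\[
(Eu,u)=\chi(\tfrac12)^\nu\,\frac\beta2\Big(\frac\beta2+\frac{i\theta\beta}2\,(w,u)\Big).
\]
Here $\chi(\tfrac12)=1-\theta^2/(4\zeta)$, $\beta/2=1+i\theta/2$ and $|(w,u)|=O(\omega^{2/3})$. Therefore $(Eu,u)=1+O(\omega^{-1/3})$.
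\end{proof}

\section{Conclusions}\label{sec:concl}

We have extended auxiliary space preconditioning from the definite curl--curl problem to the high-frequency Maxwell equations, for smooth perfectly conducting boundaries and smooth isotropic media. Under the non-trapping bound and the preasymptotic mesh condition, a bounded number of scalar Helmholtz solves with absorption $O(\omega)$, together with $O(\log\omega)$ definite solves, reduces the residual by any fixed factor. The bounds are uniform in the knots, degree and smoothness. They therefore cover spline spaces with a bounded number of unknowns per wavelength.

Several questions remain. The constants in the proofs are not optimized, and practical values of $s$ and $\nu$ have to be found by experiment. Re-entrant edges and material interfaces would need a different transfer operator, since Lemma \ref{lem:delta} relies on $H^1$ regularity and on the absence of transmission conditions. Impedance conditions and perfectly matched layers would need a version of Theorem \ref{th:asp} for non-self-adjoint operators.

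\end{document}
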